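# The optimal errors of simultaneous approximation by neural networks on semialgebraic sets, with upper bounds on manifolds and fractals

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the activation function may be chosen freely, the best order at which one hidden layer of $n$ neurons approximates functions of smoothness $r$ on a ball of $\mathbb R^d$ is $n^{-r/(d-1)}$. We study this problem on compact sets of dimension $s\le d$. For one specially constructed smooth sigmoidal function, we obtain the uniform error $O(n^{-(r-|\alpha|)/(s-1)})$ simultaneously for all derivatives of order $|\alpha|<r$. This holds on every compact Lipschitz manifold or Ahlfors regular set of dimension $s>2$, and on every compact semialgebraic set of dimension $s\ge2$. On each such semialgebraic set no activation function gives a better order, even with unrestricted weights. On regular sets the exponent for function values is optimal among approximations that hold on a thin neighbourhood and have polynomially bounded terms. The upper bounds are given in terms of the modulus of continuity.

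## 1. Introduction

We begin with notation. Let $d\ge2$, let $\|X\|$ be the Euclidean norm of $X\in\mathbb R^d$, and let $B(X,R)$ be the closed ball with centre $X$ and radius $R$. Throughout, $K$ is a nonempty compact subset of $B(0,1)$, and $\Omega=B(0,3)$. For $f\in C^k(\Omega)$ put
$$\omega_k(f,t)=\max_{|\beta|=k}\ \sup_{\|X-X'\|\le t}|D^\beta f(X)-D^\beta f(X')|.$$
For $k<r\le k+1$, the class $H^r$ consists of the functions $f\in C^k(\Omega)$ with $|D^\alpha f|\le1$ for $|\alpha|\le k$ and $\omega_k(f,t)\le t^{r-k}$. The letters $C,c$ denote positive constants that may depend on the fixed parameters, including $d$, but not on $n$ or $f$.

Let $\operatorname{cov}(K,t)$ be the least number of balls of radius $t$ that cover $K$. We measure the size of $K$ by the conditions
$$\operatorname{cov}(K,t)\le At^{-\sigma},\tag{1}$$
$$\operatorname{cov}(K\cap B(X,R),t)\le A(R/t)^s\qquad(X\in\mathbb R^d,\ R\ge t),\tag{2}$$
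where $0<t\le1$. Every set satisfies (2) with $s=d$. Compact Lipschitz manifolds and Ahlfors regular sets of dimension $s$ satisfy both conditions with $\sigma=s$. A set is semialgebraic if it is a finite union of sets given by finitely many polynomial equations and inequalities.

A feed-forward neural network (FNN) with one hidden layer and activation function $\varphi$ has the form
$$N(X)=\sum_{j=1}^nc_j\varphi(W_j\cdot X+b_j).$$
These functions form the set $\mathcal N_{\varphi,n}$. For $\varphi\in C^k(\mathbb R)$ they belong to the set $\mathcal R_n$ of sums of $n$ ridge functions,
$$F(X)=\sum_{j=1}^ng_j(W_j\cdot X),\qquad g_j\in C^k(\mathbb R).\tag{3}$$

Density of FNNs was established by Cybenko [1] and Leshno et al. [2], and density together with derivatives by Hornik et al. [3] and Li [4]. The order $n^{-r/d}$ for smooth activation functions is due to Mhaskar [5]. Xie and Cao [6] used Taylor expansion to obtain the simultaneous order $n^{-(r-|\alpha|)/d}$ on an arbitrary compact set. Recent constructions attain this order in Sobolev norms with prescribed inner weights [7,8].

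Two ways of improving the exponent are known. The first is to choose the activation function. Maiorov [9] proved that the exact order for $\mathcal R_n$ on a ball is $n^{-r/(d-1)}$; see [10] for the uniform norm and [11] for multivariate ridge functions. Maiorov and Pinkus [12] constructed a sigmoidal function that attains this order. A special function is needed, since the logistic function cannot improve the exponent $r/d$ [13]. Analogous results hold on the sphere [14] and for radial functions [15]. Their proofs depend on orthogonal expansions adapted to the ball or the sphere.

The second way is to use the dimension of $K$ in place of $d$. For deep networks this has been done on manifolds and on sets of small Minkowski dimension [16–18].

This leads to the question of the best order that one hidden layer can reach on a given set. In particular, is the saving of one dimension a consequence of symmetry, and can curvature allow a larger saving? Our main result is the following.

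*There is an infinitely differentiable, strictly increasing sigmoidal function $\varphi$ with the following property. Suppose that $K$ satisfies (2) with $s>2$, or that $K$ is semialgebraic of dimension $s\ge2$. Then for every $f\in H^r$ and every large $n$ there is $N\in\mathcal N_{\varphi,n}$ such that*
$$\|D^\alpha f-D^\alpha N\|_{C(K)}\le Cn^{-\frac{r-|\alpha|}{s-1}}\qquad\text{for all }|\alpha|\le k.$$
*In the semialgebraic case the order cannot be improved for any single $\alpha$, even if $\mathcal N_{\varphi,n}$ is replaced by $\mathcal R_n$.*

More generally, under (1) and (2) with $s>2$, the number $s-1$ in the upper bound is replaced by $\sigma(1-1/s)$. In particular, for $d\ge3$ it can be replaced by $\sigma(1-1/d)$ on every set satisfying (1). The general upper bound uses no algebraic or differentiable structure of $K$ and has no logarithmic loss. The lower bound replaces orthogonal expansions by differential equations for a Laplace transform.

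Section 2 treats band-limited functions. Section 3 contains the upper estimates for smooth functions, and Section 4 contains the lower estimates.

## 2. Approximation of a band-limited function by ridge functions

Let $\mathcal B_\lambda$ be the set of bounded real continuous functions on $\mathbb R^d$ whose Fourier transform is supported in $B(0,\lambda)$. We normalize the transform by $h(X)=\int\hat h(\xi)e^{i\xi\cdot X}d\xi$. The multiplier of a kernel $\psi$ is $\int\psi(X)e^{-i\xi\cdot X}dX$. For a finite positive measure $\mu$ put
$$\mu^*(R)=\sup_X\mu(B(X,R)),\qquad J=\sum_{j\ge0}2^{-j}\mu^*(2^j)^{1/2}.$$

The first lemma is a dual form of the Fourier estimates used for maximal Radon transforms and for projections of measures [19,20].

**Lemma 2.1.** *If $U(X)=\int_{\|\xi\|\le8}a(\xi)\|\xi\|^{1-d}e^{i\xi\cdot X}d\xi$ with $|a|\le1$, then $\|U\|_{L^2(\mu)}\le CJ$.*

**Proof.** Let $U_j$ be the part of the integral with $2^{2-j}<\|\xi\|\le2^{3-j}$. Plancherel's theorem gives $\|U_j\|_2^2\le C2^{j(d-2)}$. Take a Schwartz function $\psi$ whose multiplier is $1$ on $B(0,8)$, and put $\psi_j=2^{-jd}\psi(2^{-j}\cdot)$. Then $U_j=\psi_j*U_j$, so that
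$$|U_j|^2\le C|\psi_j|*|U_j|^2.$$
Covering $\mathbb R^d$ by cubes of side $2^j$ shows that $\int|\psi_j(X-X')|\,d\mu(X)\le C2^{-jd}\mu^*(2^j)$ for all $X'$. Hence
$$\|U_j\|_{L^2(\mu)}^2\le C2^{-2j}\mu^*(2^j).$$
The series $\sum_jU_j$ converges uniformly to $U$, and the triangle inequality completes the proof. □

Next we sample whole ridge functions at random, in the manner of Maurey and Barron [21]. We need a fourth moment for the iteration that follows.

**Lemma 2.2.** *Let $\lambda\le4$, $h\in\mathcal B_\lambda\cap L^2$ and $n\ge1$. There is $G=\sum_{j=1}^ng_j(\theta_j\cdot X)\in\mathcal B_\lambda$, with unit vectors $\theta_j$ and smooth $g_j$, such that $\sum_j\|g_j\|_\infty\le C\|h\|_2$ and*
$$\int|h-G|^4d\mu\le C\|h\|_2^4\left(\frac{J^2}{n^2}+\frac{\mu(\mathbb R^d)^{1/2}J}{n^3}\right).$$

**Proof.** We may assume that $\|h\|_2=1$. Let $d\theta$ be the uniform probability measure on the unit sphere. In polar coordinates,
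$$h(X)=\int g_\theta(\theta\cdot X)\,d\theta,\qquad g_\theta(t)=c_d\int_{-\lambda}^{\lambda}\hat h(\tau\theta)|\tau|^{d-1}e^{i\tau t}d\tau.$$
The functions $g_\theta$ are real. Put $e(\theta)=\|g_\theta\|_{L^2(\mathbb R)}^2$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\int e(\theta)\,d\theta\le C,\qquad\|g_\theta\|_\infty^2\le Ce(\theta).$$

Choose $\theta$ with probability density $p(\theta)$ proportional to $1+e(\theta)$, and put $Z(X)=g_\theta(\theta\cdot X)/p(\theta)$. Then $\mathbb EZ=h$, $|Z|\le C$, and
$$U(X):=\mathbb EZ(X)^2=\int u_\theta(\theta\cdot X)\,d\theta,\qquad u_\theta=g_\theta^2/p(\theta).$$
Since $\|u_\theta\|_{L^1(\mathbb R)}\le C$, the transform $\hat u_\theta$ is bounded by $C$. It is supported in $[-8,8]$. Returning from polar coordinates, we see that $U$ is a constant multiple of a function of the kind in Lemma 2.1. Thus $\|U\|_{L^2(\mu)}\le CJ$.

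Let $G$ be the mean of $n$ independent copies of $Z$. At every point,
$$\mathbb E|h-G|^4\le\frac{3(\mathbb EZ^2)^2}{n^2}+\frac{16\,\mathbb EZ^4}{n^3}\le\frac{3U^2}{n^2}+\frac{CU}{n^3}.$$
Integrate with respect to $\mu$, use $\int U\,d\mu\le\mu(\mathbb R^d)^{1/2}\|U\|_{L^2(\mu)}$, and choose an outcome that is no worse than the mean. □

We turn this into a uniform estimate by repeatedly approximating the large part of the error. The truncation is of De Giorgi type; a related iteration for frames appears in [22]. For $M\ge2$ write
$$L(M)=M^{1-1/s}\quad(s>2),\qquad L(M)=M^{1/2}\log M\quad(s=2).$$

**Theorem 2.3.** *Let $s\ge2$, let $b>d$ be an integer, and let $0<\varepsilon<1$. Suppose that $Y\subset\mathbb R^d$ is nonempty, $\#Y\le M$, and*
$$\#(Y\cap B(X,R))\le AR^s\qquad(X\in\mathbb R^d,\ R\ge1).$$
*Put $\rho=1+\operatorname{dist}(\cdot,Y)$. For every $h\in\mathcal B_3$ with $\|h\|_2^2\le M$ there is a sum $G\in\mathcal B_4$ of at most $CL(M)$ smooth ridge functions such that*
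$$|h-G|\le\varepsilon\rho^b\quad\text{on }\mathbb R^d.$$
*The supremum norms of the terms have sum at most $CM^{1/2}$. Here $C=C(d,s,A,b,\varepsilon)$.*

**Proof.** Write $L=L(M)$ and take $d\mu=\rho^{-2b}dX$. This measure is dominated by the convolution of the counting measure of $Y$ with the integrable function $(1+\|X\|)^{-2b}$. Hence $\mu^*(R)\le C\min(R^s,M)$ for $R\ge1$, and summation gives $J\le CLM^{-1/2}$. Since $M\le CL^2$, the bound in Lemma 2.2 is at most
$$\frac{C\|h\|_2^4}{M}\left[\left(\frac Ln\right)^2+\left(\frac Ln\right)^3\right].\tag{4}$$

Put $\lambda_i=4-2^{-i}$ for $i\ge0$. Choose real Schwartz kernels $\psi_i$ whose multipliers lie between $0$ and $1$, equal $1$ near $B(0,\lambda_i)$, and vanish outside $B(0,\lambda_{i+1})$. We can arrange that the derivatives of order $l$ of the multipliers are $O(2^{il})$. With $a=b+d+1$, integration by parts then gives
$$\int|\psi_i(X)|(1+\|X\|)^bdX\le C_12^{ai}.$$
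Set
$$\varepsilon_i=\frac{\varepsilon\,2^{-(a+1)i}}{4C_1},\qquad q=2^{2a+5},\qquad n_i=\lceil T2^{-i}L\rceil,$$
where the constant $T\ge1$ is chosen below.

Starting from $h_0=h$, we construct $h_i\in\mathcal B_{\lambda_i}$ with $\|h_i\|_2^2\le q^{-i}M$. Given $h_i$, let $G_i$ be the sum of $n_i$ ridge functions from Lemma 2.2, and put $E_i=h_i-G_i$. Let $E_i'$ equal $E_i$ where $|E_i|>\varepsilon_i\rho^b$, and zero elsewhere. By (4),
$$\|E_i'\|_2^2\le\varepsilon_i^{-2}\int E_i^4\,d\mu\le C\varepsilon_i^{-2}T^{-2}8^iq^{-2i}M\le C\varepsilon^{-2}T^{-2}q^{-i}M.$$
For a sufficiently large $T$, independent of $i$ and $M$, this is at most $q^{-i-1}M$. So $h_{i+1}=\psi_i*E_i'$ has the required properties.

We have $E_i=\psi_i*E_i$ and $\rho(X-X')\le\rho(X)(1+\|X'\|)$. Therefore
$$|h_i-G_i-h_{i+1}|=|\psi_i*(E_i-E_i')|\le\varepsilon2^{-i-2}\rho^b.\tag{5}$$
After $I\le C\log M$ steps, $\|h_I\|_\infty\le C\|h_I\|_2\le\varepsilon/2$. Adding the inequalities (5) proves the estimate for $G=\sum_{i<I}G_i$. The number of terms is at most $2TL+I\le CL$. Their norms have sum at most $C\sum_i\|h_i\|_2\le CM^{1/2}$. □

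## 3. Errors of the simultaneous approximation on a compact set

We use two preliminary facts. First, every polynomial of degree at most $m$ in $u$ variables is a sum of $\binom{m+u-1}{u-1}$ ridge polynomials, with directions depending only on $m$ and $u$ (see [23]).

Second, let $P_0$ be the Taylor polynomial of degree $k$ of $f\in C^k(\Omega)$ at $0$. Multiply $f-P_0$ by a fixed smooth function that equals $1$ on $B(0,2)$ and is supported in the interior of $\Omega$. Call the product $\tilde f$, extended by zero. The derivatives of $f-P_0$ up to order $k$ are bounded by $C\omega_k(f,1)$, and $t\,\omega_k(f,1)\le2\omega_k(f,t)$ for $t\le1$. So Leibniz's rule gives, on $\mathbb R^d$,
$$\|\tilde f\|_\infty\le C\omega_k(f,1),\qquad\omega_k(\tilde f,t)\le C\omega_k(f,t)\quad(0<t\le1).\tag{6}$$

**Theorem 3.1.** *Let $s\ge2$, $0<\sigma\le s$ and $\kappa=\sigma(1-1/s)$. Put*
$$\delta=n^{-1/\kappa}\quad(s>2),\qquad\delta=(n/\log n)^{-1/\kappa}\quad(s=2).$$
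*Suppose that $n\ge n_0$ and that (1) and (2) hold for $\delta\le t\le1$. For every $f\in C^k(\Omega)$ there is $F\in\mathcal R_n$ such that*
$$|D^\alpha f(X)-D^\alpha F(X)|\le C\delta^{k-|\alpha|}\omega_k(f,\delta)$$
*whenever $|\alpha|\le k$ and $\operatorname{dist}(X,K)\le\delta$. In (3) one can take $\|W_j\|=1$ and*
$$\sum_j\|g_j\|_{C[-2,2]}\le C\delta^{-\sigma/2}\|f\|_{C^k(\Omega)}.$$
*The constants $C$ and $n_0$ depend only on $d,k,s,\sigma,A$.*

**Proof.** If $\omega_k(f,1)=0$, then $f=P_0$ and the first fact applies. Otherwise the numbers $\eta_j=4^{-jk}\omega_k(f,4^{-j})$ are positive, and $\eta_j\le4^{k+1}\eta_{j+1}$.

Take a real Schwartz kernel $\psi$ whose multiplier is $1$ near $0$ and is supported in $B(0,1)$. Put $f_j=4^{jd}\psi(4^j\cdot)*\tilde f\in\mathcal B_{4^j}$. All moments of $\psi$ of positive order vanish, so Taylor's formula and (6) give
$$\|D^\alpha(\tilde f-f_j)\|_\infty\le C4^{j|\alpha|}\eta_j\qquad(|\alpha|\le k).\tag{7}$$

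Set $b=d+2k+4$ and $\tau=4^{-k-2}$. We construct sums of ridge functions $F_j\in\mathcal B_{4^j}$ such that
$$|f_j(X)-F_j(X)|\le C_2\eta_j\bigl(1+4^j\operatorname{dist}(X,K)\bigr)^b\qquad(X\in\mathbb R^d).\tag{8}$$
Choose $C_2$ so that $\|f_0\|_\infty\le C_2\eta_0$ and $\|f_{j+1}-f_j\|_\infty\le\frac12C_2\eta_{j+1}$ for all $j$. Then we can take $F_0=0$.

Assume (8) for some $j$ with $4^{-j}\ge\delta$. Put
$$\Delta(X)=\operatorname{dist}(X,4^jK),\qquad e(X)=\frac{(f_j-F_j)(4^{-j}X)}{C_2\eta_j}.$$
Then $e\in\mathcal B_1$ and $|e|\le(1+\Delta)^b$.

Fix a nonnegative Schwartz function in $\mathcal B_2$ with integral $1$, and let $\chi$ be its convolution with the indicator of $\{\Delta\le T\}$. For a large constant $T$,
$$0\le\chi\le1,\qquad\chi\ge1-\tau\ \text{ on }\{\Delta\le1\},\qquad\chi\le C(1+\Delta)^{-2b}.$$
Where $\Delta\ge1$ we have $(1+\Delta)/(1+4\Delta)\le1/2$, and $2^{-b}\le\tau$. Hence, everywhere,
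$$|e(1-\chi)|\le\tau(1+4\Delta)^b.\tag{9}$$

Let $Y$ be a maximal subset of $4^jK$ with mutual distances greater than $2$. By (1) and (2), $\#Y\le A4^{j\sigma}$ and $\#(Y\cap B(X,R))\le AR^s$ for $R\ge1$. The function $\rho=1+\operatorname{dist}(\cdot,Y)$ lies between $1+\Delta$ and $3(1+\Delta)$. The function $h=e\chi$ belongs to $\mathcal B_3$ and satisfies $|h|\le C\rho^{-b}$, so $\|h\|_2^2\le C\#Y$.

Apply Theorem 2.3 with $M=C4^{j\sigma}$ and $\varepsilon=3^{-b}\tau$. Together with (9), it gives $G\in\mathcal B_4$ with
$$|e-G|\le2\tau(1+4\Delta)^b.$$
Put $F_{j+1}=F_j+C_2\eta_jG(4^j\cdot)$. Since $2\tau\eta_j\le\frac12\eta_{j+1}$, inequality (8) holds for $j+1$.

The number of terms of $F_l$ is at most $C\sum_{j<l}L(C4^{j\sigma})$. This is $O(4^{l\kappa})$ for $s>2$ and $O(l4^{l\kappa})$ for $s=2$. Choose $l$ with $C_3\delta\le4^{-l}<4C_3\delta$, where the constant $C_3\ge1$ is so large that this number is at most $n/2$. For $n\ge n_0$ we have $l\ge0$ and $F=P_0+F_l\in\mathcal R_n$.

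The function $f_l-F_l$ is reproduced by convolution with a fixed Schwartz kernel rescaled to width $4^{-l}$. Differentiating the kernel and using (8), we obtain
$$|D^\alpha(f_l-F_l)(X)|\le C4^{l|\alpha|}\eta_l\qquad\text{if }\operatorname{dist}(X,K)\le\delta.$$
This and (7) prove the error estimate. Finally, the norms of the terms of $F_l$ have sum at most $C\sum_{j<l}\eta_j4^{j\sigma/2}\le C\delta^{-\sigma/2}\omega_k(f,1)$. The terms of $P_0$ contribute at most $C\|f\|_{C^k(\Omega)}$. □

For semialgebraic sets there is an algebraic construction, which has no logarithmic loss even when $s=2$.

**Theorem 3.2.** *Let $K$ be semialgebraic of dimension $s\ge2$, let $n\ge n_0$, and put $\delta=n^{-1/(s-1)}$. For every $f\in C^k(\Omega)$ and $\varepsilon>0$ there is $F\in\mathcal R_n$ such that*
$$\|D^\alpha f-D^\alpha F\|_{C(K)}\le C\delta^{k-|\alpha|}\omega_k(f,\delta)+\varepsilon\qquad(|\alpha|\le k).\tag{10}$$
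*Here $C$ and $n_0$ depend only on $K$ and $k$.*

**Proof.** Apply the simultaneous Jackson theorem [24] to $\tilde f$ and add $P_0$. For each $m>k$ this gives a polynomial $P$ of degree at most $m$ with
$$\|D^\alpha(f-P)\|_{C(K)}\le Cm^{|\alpha|-k}\omega_k(f,1/m)\qquad(|\alpha|\le k).$$

The ring of polynomial functions on $K$ has Krull dimension $s$ [25]. By Noether normalization there are linear coordinates $(y,z)\in\mathbb R^s\times\mathbb R^{d-s}$ and polynomials $q_i(y,z_i)$, monic in $z_i$, that vanish on $K$. Divide $P$ by the polynomials $q_i^{k+1}$. The remainder has the form
$$\sum_{\gamma\in\Gamma}z^\gamma P_\gamma(y),$$
where the finite set $\Gamma$ does not depend on $m$. On $K$ it has the same derivatives as $P$ up to order $k$.

Moreover, $\deg P_\gamma\le Cm$. To see this, give each $y_j$ weight $1$, and give each $z_i$ a fixed weight so large that the leading power of $z_i$ is the heaviest term of $q_i$. Division then never raises the weighted degree.

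Each $P_\gamma$ is a sum of $O(m^{s-1})$ ridge polynomials $g(w\cdot y)$. If $G^{(|\gamma|)}=g$, then
$$z^\gamma g(w\cdot y)=\partial_{w'}^\gamma G(w\cdot y+w'\cdot z)\big|_{w'=0}.$$
Replace this derivative by a difference quotient. The quotient is a sum of a bounded number of ridge functions, and it converges in $C^k(\Omega)$ as the step tends to zero. Thus $O(m^{s-1})$ ridge functions suffice, and we take $m=\lfloor cn^{1/(s-1)}\rfloor$. □

We now pass to networks by the device of Maiorov and Pinkus [12].

**Theorem 3.3.** *There is a strictly increasing sigmoidal function $\varphi\in C^\infty(\mathbb R)$, independent of $d,k,K$ and $f$, with the following property. Under the hypotheses of Theorem 3.1 or Theorem 3.2, with the corresponding $\delta$, estimate (10) holds for some $F\in\mathcal N_{\varphi,n}$, for every $\varepsilon>0$.*

**Proof.** List the univariate polynomials with rational coefficients as $p_1=0,p_2,\dots$. Take a smooth sigmoidal function $\varphi_0$ with $\varphi_0'>0$ that is affine on each interval $[4i-1,4i+1]$, $i\ge1$. Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put
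$$\varphi(t)=\varphi_0(t)+\sum_{i\ge1}a_i(\zeta p_i)(t-4i),$$
where the $a_i>0$ are so small that $\varphi'>0$. The function $\varphi$ agrees with $\varphi_0$ for $t\le2$ and at the points $4i+2$, so it is sigmoidal.

Every ridge function on $\Omega$ can be written as $g(W\cdot X)$ with $|W\cdot X|\le1$. It is a limit in $C^k(\Omega)$ of functions $p_i(W\cdot X)$. Each of these differs from $a_i^{-1}\varphi(W\cdot X+4i)$ by an affine function. The sum of all the affine corrections is represented by two neurons working in $[3,5]$, one of them constant. So $\mathcal R_{n-2}$ lies in the $C^k(\Omega)$ closure of $\mathcal N_{\varphi,n}$. Replacing $n$ by $n-2$ changes only the constants. □

## 4. Lower bounds for the errors of the simultaneous approximation

On a ball, Maiorov [9] used the fact that the orthogonal projection of a ridge function onto the polynomials of degree $m$ is a ridge polynomial. We first find a substitute for this fact on an arbitrary semialgebraic set.

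A semialgebraic set of dimension $s$ contains an analytic semialgebraic submanifold of that dimension [25]. After a permutation of coordinates, a translation and a dilation, it therefore contains a graph
$$\{(y,a(y)):y\in\mathbb R^s,\ \|y\|\le1\}.$$
Here the components of $a$ are analytic near the closed unit ball and algebraic over $\mathbb R(y)$. If $s=d$, the map $a$ is absent. Let $v(y)=\exp(-1/(1-\|y\|^2))$ in the open unit ball and $v=0$ outside. Let $\mu$ be the image of $v(y)\,dy$ on the graph.

**Lemma 4.1.** *There are a constant $C$ and a nonzero polynomial $Q$ with the following property. Let $p_1,\dots,p_M$ be polynomials on $\mathbb R^d$ of degree at most $m$, where $m\ge1$. Then there is a matrix $S(W)$ with $M$ rows and at most $Cm$ columns, whose entries are polynomials in $W$ of degree at most $Cm$, such that*
$$\left(\int p_i(X)\,g(W\cdot X)\,d\mu(X)\right)_{i=1}^M$$
*lies in the column space of $S(W)$ for every $g\in C(\mathbb R)$ and every $W$ with $Q(W)\ne0$.*

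**Proof.** Put $\Phi(\xi)=\int e^{\xi\cdot X}d\mu(X)$. We show that the derivatives of $\Phi$ span a finite-dimensional space over $\mathbb R(\xi)$. The argument is the dimension count of Bernstein [26] and Lipshitz [27].

The field $\mathbb R(y,a(y))$ is closed under differentiation and has a finite basis $e_1=1,e_2,\dots$ over $\mathbb R(y)$. Let $q(y)$ be a common denominator for the coordinates of all the elements
$$a_ie_\nu,\qquad(\partial_ja_i)e_\nu,\qquad\partial_je_\nu,\qquad(\partial_j\log v)e_\nu.$$
Let $\mathcal F_l$ consist of the elements $R=q^{-l}\sum_\nu P_\nu(y)e_\nu$ with $\deg P_\nu\le C_0l$ for which $Rv$ extends to a smooth function vanishing outside the unit ball. Then $\dim\mathcal F_l=O(l^s)$ and $1\in\mathcal F_0$. For large $C_0$, each of the following operations maps $\mathcal F_l$ into $\mathcal F_{l+1}$: multiplication by $1$, $y_j$, $a_i$ or $\partial_ja_i$, and the map $R\mapsto v^{-1}\partial_j(vR)$.

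Write $\xi=(\xi',\xi'')\in\mathbb R^s\times\mathbb R^{d-s}$ and
$$[R](\xi)=\int R(y)v(y)e^{\xi'\cdot y+\xi''\cdot a(y)}dy.$$
Then $D^\gamma\Phi=[X^\gamma]$, where $X=(y,a(y))$. Integration by parts gives
$$\xi_j'[R]=-[v^{-1}\partial_j(vR)]-\sum_i\xi_i''[(\partial_ja_i)R].$$
Consequently all the functions $\xi^\beta D^\gamma\Phi$ with $|\beta|+|\gamma|\le l$ lie in the span of the functions $(\xi'')^{\beta'}[R]$ with $|\beta'|\le l$ and $R\in\mathcal F_l$. This span has dimension $O(l^d)$.

For fixed $j$, the number of expressions $\xi^\beta\partial_j^u\Phi$ with $|\beta|+u\le l$ has order $l^{d+1}$. So they are linearly dependent for large $l$. Hence some $\partial_j^{u_j}\Phi$ is a combination of lower derivatives in $\xi_j$, with coefficients in $\mathbb R(\xi)$. Differentiating these relations and using induction on $|\gamma|$, we find that the derivatives $D^\gamma\Phi$ with all $\gamma_j<u_j$ span all the others over $\mathbb R(\xi)$.

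Choose a basis $\Phi_1=\Phi,\Phi_2,\dots$ among the derivatives. Let $Q$ be a common denominator for the coordinates of the functions $\partial_j\Phi_\nu$. Induction on the order of differentiation gives
$$Q(\xi)^m\int p_i(X)e^{\xi\cdot X}d\mu(X)=\sum_\nu S_{i,\nu}(\xi)\Phi_\nu(\xi),\qquad\deg S_{i,\nu}\le Cm.$$
Let the entry of $S(W)$ in row $i$ and column $(\nu,l)$ be the homogeneous part of degree $l$ of $S_{i,\nu}$, evaluated at $W$.

Suppose that $Q(W)\ne0$ and put $\xi=\tau W$. The assertion follows for $g(t)=e^{\tau t}$, for all but finitely many real $\tau$. These exponentials span a dense subspace of the continuous functions on any compact interval. This proves the lemma. □

**Theorem 4.2.** *Let $K$ be semialgebraic of dimension $s\ge2$, let $k<r\le k+1$, and let $|\alpha|\le k$. Then for all $n\ge1$,*
$$\sup_{f\in H^r}\ \inf_{F\in\mathcal R_n}\|D^\alpha f-D^\alpha F\|_{C(K)}\ge c\,n^{-\frac{r-|\alpha|}{s-1}}.$$

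**Proof.** We work in the coordinates chosen above. The test functions will satisfy their bounds on all of $\mathbb R^d$, so this affects only the constants.

Let $m$ be a large integer. Let $y_1,\dots,y_M$ be the points of $m^{-1}\mathbb Z^s$ of norm at most $1/2$, so that $M\asymp m^s$, and put $X_i=(y_i,a(y_i))$. Take a smooth function $\psi$ supported in the interior of $B(0,1/2)$, with $D^\alpha\psi=1$ on $B(0,1/4)$. For $\epsilon\in\{-1,1\}^M$ define
$$f_\epsilon(X)=c_0m^{-r}\sum_i\epsilon_i\psi(m(X-X_i)).\tag{11}$$
The supports are disjoint, so $f_\epsilon\in H^r$ for small $c_0$. The function $u_\epsilon=c_0^{-1}m^{r-|\alpha|}D^\alpha f_\epsilon$ is bounded by $C$. It equals $\epsilon_i$ at the points of the graph with $\|y-y_i\|\le c/m$.

For odd $l$ let $T_l$ be the Chebyshev polynomial, and put $H(t)=(T_l(t/2)/t)^2$. This polynomial is at most $\min(Cl^2,t^{-2})$ on $[-2,2]$ and at least $cl^2$ for $|t|\le1/l$. Let $p_i$ be the multiple of $\prod_{\nu=1}^sH((y-y_i)_\nu)$ with $\int p_i\,d\mu=1$. The measure $p_i\,d\mu$ has mass at most $Cm/l$ outside $\{\|y-y_i\|\le c/m\}$. So a suitable $l=O(m)$ gives
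$$\left|\int p_iu_\epsilon\,d\mu-\epsilon_i\right|\le\frac18\qquad\text{for all }i\text{ and }\epsilon.\tag{12}$$

Apply Lemma 4.1 to these polynomials. For $\mathbf W=(W_1,\dots,W_n)$ let $V(\mathbf W)$ be the column space of the matrix $(S(W_1),\dots,S(W_n))$. Its dimension is at most $Cnm$. Fix a set of columns that is a basis for some $\mathbf W$ where the rank is largest. Call $\mathbf W$ regular if these columns are independent and all $Q(W_j)\ne0$. The regular points are dense. At such points the entries of the orthogonal projection $\Pi(\mathbf W)$ onto $V(\mathbf W)$ are rational functions of degree at most $CM^2$. Their common denominator is the positive Gram determinant of the chosen columns.

Suppose that for every $\epsilon$ there is $F\in\mathcal R_n$ with
$$\|D^\alpha f_\epsilon-D^\alpha F\|_{C(K)}<\tfrac18c_0m^{|\alpha|-r}.\tag{13}$$
The function $D^\alpha F$ is a sum of $n$ continuous ridge functions. A small change of its weights makes them regular and preserves the strict inequality. By (12) and Lemma 4.1, each $\epsilon$ then lies within Euclidean distance $\sqrt M/4$ of $V(\mathbf W)$ for some regular $\mathbf W$.

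We now count. A family of $P$ real polynomials of degree at most $e$ in $u$ variables has at most $(CPe)^u$ sign vectors, zeros included [28,29]. Compare each entry of $\Pi(\mathbf W)$ with the multiples of $1/(4M)$ in $[-1,1]$. This involves $O(M^3)$ polynomials in $nd$ variables, so there are at most $M^{Cn}$ outcomes. Two projections with the same outcome differ by at most $1/4$ in operator norm. Hence every $\epsilon$ is within $\sqrt M/2$ of one of at most $M^{Cn}$ fixed subspaces, each of dimension at most $Cnm$.

In each subspace, the ball of radius $\sqrt M$ has a $\sqrt M/4$-net with at most $9^{Cnm}$ points. Thus every $\epsilon$ is within $\frac34\sqrt M$ of a net point $z$. This forces $z\ne0$ and
$$\epsilon\cdot z\ge\tfrac12\left(\tfrac7{16}M+\|z\|^2\right)\ge\tfrac{\sqrt7}4\sqrt M\,\|z\|.$$
By Hoeffding's inequality, for fixed $z$ at most a fraction $e^{-7M/32}$ of the sign vectors satisfy this. Therefore
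$$1\le M^{Cn}9^{Cnm}e^{-7M/32}.$$
Since $\log M\le Cm$, we conclude that $n\ge cm^{s-1}$. So (13) fails for some $\epsilon$ when $m=\lceil C'n^{1/(s-1)}\rceil$ with $C'$ large. This proves the theorem. □

Theorems 3.3 and 4.2 together give the result stated in Section 1.

Covering numbers alone cannot give an unrestricted lower bound. If $K$ is the graph of a continuous map from an interval into $\mathbb R^{d-1}$, then single ridge functions are dense in $C(K)$, however large its covering numbers are. The approximations of Theorem 3.1, however, hold on a neighbourhood of $K$ and have polynomially bounded terms. Among such approximations the exponent is optimal on all regular sets of dimension $s\ge2$.

**Theorem 4.3.** *Suppose that $\operatorname{cov}(K,t)\ge ct^{-s}$ for $0<t\le1$, where $s>1$. Fix $B,\eta>0$, and let $\delta$ be sufficiently small. Suppose that every $f\in H^r$ can be approximated within $B\delta^r$ on the $\delta$-neighbourhood of $K$ by a sum (3) with $\|W_j\|=1$ and $\|g_j\|_{C[-2,2]}\le\delta^{-B}$. Then $n\ge\delta^{-(s-1)+\eta}$.*

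**Proof.** We may assume that $n\le\delta^{-s}$. Choose $M\ge c(T\delta)^{-s}$ points $X_i\in K$ with mutual distances at least $T\delta$. Use the functions (11) with $\alpha=0$ and $m=1/(T\delta)$, where the constant $T\ge4$ satisfies $c_0T^r\ge B+1$.

Convolve the approximation of $f_\epsilon$ with a fixed smooth radial probability density, rescaled to be supported in $B(0,\delta)$. At $X_i$ the result has sign $\epsilon_i$ and modulus at least $\delta^r$. It has the form $\sum_j\tilde g_j(W_j\cdot X)$, where $\|\tilde g_j\|_{C^l[-1,1]}\le C_l\delta^{-B-l}$ for every $l\ge1$.

The unit ball of $C^l[-1,1]$ has a uniform $t$-net with at most $\exp(C_lt^{-1/l})$ elements [30]. Discretizing the direction as well, we obtain a $\delta^{r+s}/2$-net for a single term, whose cardinality has logarithm at most $C_l\delta^{-1-(B+r+s)/l}$. Different sign vectors need different $n$-tuples of net elements. Hence
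$$M\le C_l\,n\,\delta^{-1-(B+r+s)/l}.$$
It remains to take $l>(B+r+s)/\eta$. □

**Remark 1.** For integers $3\le s\le d$ and all $0<\sigma\le s$, the exponent $\kappa$ in Theorem 3.1 is sharp as stated there, with no restriction on the terms. An $s$-dimensional ball of radius $\delta^{1-\sigma/s}$ satisfies (1) and (2) for $t\ge\delta$, with $A$ independent of $\delta$. After rescaling, Theorem 4.2 gives an error of at least $c\delta^{r-|\alpha|}$ on this ball. This example depends on $n$ when $\sigma<s$.

**Remark 2.** Let $e\ge1$ be fixed. The map formed by the monomials of degrees $1,\dots,e$ sends a cube of $\mathbb R^d$ onto a semialgebraic set of dimension $d$. It turns each function $g(q(X))$ with $\deg q\le e$ into a ridge function. So Theorem 4.2 shows that sums of $n$ such functions cannot improve the uniform order $n^{-r/(d-1)}$ on the cube. This includes radial neurons and all higher-order neurons of bounded degree.

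**Remark 3.** For the logistic function, or any other nonpolynomial $\varphi\in C^k(\mathbb R)$, univariate networks are dense in $C^k$ on compact intervals [4]. Estimate (10) and Theorem 4.2 therefore hold for these networks when $n$ counts distinct weight directions instead of neurons.

We do not know whether the logarithm in Theorem 3.1 is needed for general sets with $s=2$, or what the best exponent is for $1<s<2$.
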